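# Uniqueness of the face-splitting factorization of co-occurrence tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The order-$k$ co-occurrence tensor of a hypergraph factors through a face-splitting power of its incidence matrix. We determine how many edges are needed before this stops being the unique shortest factorization over $\mathbb C$. For uniform hypergraphs and symmetric factorizations, the answer is exactly $2^{k-1}$ with arbitrary weights, and $2^k-\Theta(2^k/\sqrt k)$ with positive weights. Without uniformity it is still $\Theta(2^k)$. Uniqueness among all factorizations, symmetric or not, holds up to $2^{k-4\sqrt k}$ edges. Kruskal's criterion and its generalization by Lovitz and Petrov cannot give such a guarantee beyond $2^{(2/3+o(1))k}$ edges.

---

The main theorem of [Bischof] computes the order-$k$ co-occurrences of an incidence matrix $\mathcal I$ by the formula
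$$\mathcal C^k_{\mathcal I}=\mathcal I^{\bullet (k-1)}_{(-1)}\times_1\mathcal I^T .$$
Anyone who builds embeddings by factoring this tensor will want to know whether the formula can be read backwards. Suppose a complex matrix with no more rows than $\mathcal I$ produces the same tensor. Must it be $\mathcal I$, up to reordering and rescaling rows? For $k=2$ the answer is no as soon as there are two edges, since the rows can be rotated.

This note proves that the answer is yes for exponentially many edges, whatever the number of nodes and with no genericity assumption. The table gives the least number $m$ of distinct edges at which uniqueness can fail. The *level* hypergraphs of Definition 1 include all uniform ones.

| hypergraphs | weights | competing factorizations | first failure |
|---|---|---|---|
| level | arbitrary | symmetric | $m=2^{k-1}$ |
| level | positive | symmetric | $m=2^k-\Theta(2^k/\sqrt k)$ |
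| all | arbitrary | symmetric | $2^{k-2}-k<m\le 2^{k-1}$ |
| all | positive | symmetric | $(2^{-1/2}-o(1))2^k\le m<2^k$ |
| all | arbitrary | all | $2^{k-4\sqrt k}<m\le 2^{k-1}$ |

These are Theorems 1.7, 2.2 and 2.3. We do not close the gaps in the last three rows. The examples behind the upper bounds are in Appendix A, which can be read right after the definitions.

## Acknowledgements

Bounding the length of a decomposition by a sum of flattening ranks is an idea of [Ranestad and Schreyer]. It was extended to non-symmetric decompositions in [Han et al.], and Lemma 1.5 is a term-by-term form of their arguments. Those papers bound the rank when the annihilator has no base points in low degree. Here the edges themselves may be base points, and we need uniqueness as well as rank. The bound on the mean in Lemma 1.3 is the edge-isoperimetric inequality of the cube [Hart], proved by the usual induction. Identity (A.1) is the classical polarization identity for a squarefree monomial. Earlier uniqueness results are compared in Remarks 1 and 2.

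## 1. Tensor flattenings and factorizations

Throughout, $k\ge2$, $[k]=\{1,\dots,k\}$, and $\log$ has base 2. As in [Bischof], $\bullet$ is the row-wise Kronecker product, the subscript $(-1)$ is mode-1 folding, and $\times_1$ is the mode-1 product.

**Definition 1.** A *weighted hypergraph* is a set $A\subseteq\{0,1\}^n\setminus\{0\}$ of $m\ge1$ edges, with nonzero complex weights $w_a$. Its *co-occurrence tensor* is
$$\mathcal C^k=\sum_{a\in A}w_a\,a^{\otimes k}.$$
It is *level* if some linear form $\ell$ has $\ell(a)=1$ for every $a\in A$.

Taking $w_a$ to be the number of rows of $\mathcal I$ equal to $a$ gives $\mathcal C^k_{\mathcal I}$. A hypergraph is level if it is uniform, or if some node lies in every edge.

**Definition 2.** A *factorization with $r\ge0$ rows* is an identity
$$\mathcal C^k=(M_k\bullet\cdots\bullet M_2)_{(-1)}\times_1M_1^T,$$
where the $M_p$ are complex $r\times n$ matrices without zero rows. Equivalently, $\mathcal C^k$ is the sum of the $r$ *terms* $b_{i1}\otimes\cdots\otimes b_{ik}$, where $b_{ip}$ is row $i$ of $M_p$. The factorization is *symmetric* if $M_1=\dots=M_k$.

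The hypergraph is *identifiable* if every factorization with $r\le m$ rows has exactly the terms $w_aa^{\otimes k}$, $a\in A$. It is *symmetrically identifiable* if this holds for every symmetric factorization with $r\le m$ rows.

Scalar coefficients can always be absorbed into the rows by taking $k$-th roots. So identifiability implies that $\mathcal C^k$ has tensor rank $m$, and symmetric identifiability implies that it has Waring rank $m$.

We treat two settings at once. Each has a set $Q$ of permitted edges, a degree $\delta$, and a number $y$ attached to every $x\ge1$.

* **Level setting:** $Q=\{c\in\{0,1\}^n:\ell(c)=1\}$, $\ \delta=2$, $\ y=x$.
* **General setting:** $Q=\{0,1\}^n\setminus\{0\}$, $\ \delta=3$, $\ y=x+1$.

**Lemma 1.1.** *If $v\ne0$ is not a multiple of a member of $Q$, then some form of degree $\delta$ vanishes on $Q$ but not at $v$.*

*Proof.* In the level setting use the forms $z_p(z_p-\ell(z))$. If they all vanish at $v$, then every nonzero coordinate of $v$ equals $\ell(v)$, so $v/\ell(v)\in Q$. In the general setting use $z_pz_q(z_p-z_q)$. If these all vanish at $v$, then the nonzero coordinates of $v$ are equal. $\square$

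For a set $X\subseteq Q$ of size $x\ge1$, let $H(j)$ be the dimension of the space of functions on $X$ given by forms of degree $j$. This is the rank of the $j$-th face-splitting power of the matrix with rows $X$.

A *down-set* is a family of sets closed under taking subsets. Given a monomial order, the *standard monomials* of an ideal are those that are not leading monomials of its elements. They are closed under division and form a basis of the quotient ring.

**Lemma 1.2.** *There is a down-set $\Delta$ of size $y$ such that, for all $j\ge0$,*
$$H(j)\ge x-T_j,\qquad\text{where } T_j=|\{G\in\Delta:|G|>j\}|.$$

*Proof.* Let $Y=X$ in the level setting and $Y=X\cup\{0\}$ in the general setting. The ideal of all polynomials vanishing on $Y$ has $y$ standard monomials, and they are independent as functions on $Y$. They are squarefree, since $z_p^2-z_p$ is in the ideal. Let $\Delta$ consist of their supports.

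There are $y-T_j$ standard monomials of degree at most $j$. In the level setting, bring each to degree $j$ by multiplying by a power of $\ell$. In the general setting, discard the monomial $1$. The others vanish at $0$, so they are independent on $X$, and each can be brought to degree $j$ by repeating one of its variables. Neither operation changes the values on $X$. $\square$

**Lemma 1.3.** *Let $G$ be a uniformly random member of a nonempty down-set $\Delta$, and put $\rho=\log|\Delta|$. Then $\mathbb E|G|\le\rho/2$, and for $\theta\ge0$,*
$$\mathbb E\,e^{\theta|G|}\le e^{\theta\rho/2+\theta^2\rho/8}.$$

*Proof.* Put $\lambda=e^\theta$ and $\omega=\log(1+\lambda)\ge1$. We show by induction that $\sum_{G\in\Delta}\lambda^{|G|}\le|\Delta|^\omega$. This is clear for $\Delta=\{\emptyset\}$.

Otherwise choose an element $p$ of some member. The members avoiding $p$ form a down-set of size $m_0$. The members containing $p$, with $p$ deleted, form a down-set of size $m_1$, where $1\le m_1\le m_0$. By induction the sum is at most $m_0^\omega+(2^\omega-1)m_1^\omega$. This is at most $(m_0+m_1)^\omega$, because $(u+m_1)^\omega-u^\omega$ is nondecreasing in $u$ and equals $(2^\omega-1)m_1^\omega$ at $u=m_1$.

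Dividing by $|\Delta|$ gives $\mathbb Ee^{\theta|G|}\le e^{\theta\rho/2}\cosh(\theta/2)^\rho$. Now use $\cosh u\le e^{u^2/2}$. Comparing derivatives at $\theta=0$ gives the bound on the mean. $\square$

**Definition 3.** For $S\subseteq[k]$, let $U_S$ be the space of multilinear forms in the slots $S$, and write $\varphi\circ F$ for the contraction of an order-$k$ tensor $F$ with $\varphi\in U_S$. For a product tensor $b$ with chosen factors, $\varphi(b)$ is the value of $\varphi$ on the factors in $S$. If $F$ is symmetric, its *$j$-th flattening rank* is $c_j=\dim(U_S\circ F)$, for any $S$ of size $j$.

**Lemma 1.4.** *Let $F=\sum_{a\in X}\nu_aa^{\otimes k}$ with every $\nu_a\ne0$. Then*
$$c_j\ge x-T_j-T_{k-j}\qquad\text{and}\qquad\sum_{j=0}^kc_j\ge(k+1)x-y\log y.$$

*Proof.* The number $c_j$ is the rank of the pairing
$$(f,f')\mapsto\sum_{a\in X}\nu_af(a)f'(a)\tag{1}$$
between forms of degrees $j$ and $k-j$. This is a nondegenerate pairing on $\mathbb C^X$, restricted to subspaces of dimensions $H(j)$ and $H(k-j)$. Its rank is therefore at least $H(j)+H(k-j)-x$, and Lemma 1.2 gives the first bound. The second follows from $\sum_{j\ge0}T_j=\sum_{G\in\Delta}|G|\le\frac12y\log y$. $\square$

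To bound flattening ranks from above, we charge each unit of rank to a single term.

**Lemma 1.5.** *Let $F=b_1+\dots+b_t$ be a sum of nonzero product tensors. There are families $W_1,\dots,W_t$ of subsets of $[k]$ with the following properties.*

1. *For every $S$, $\ \dim(U_S\circ F)=|\{i:S\in W_i\}|$.*
2. *Suppose $\psi\in U_R$ satisfies $\psi\circ F=0$ and $\psi(b_i)\neq0$. Then $W_i$ does not contain two sets $S\subseteq S'$ with $R\subseteq S'\setminus S$.*

*Proof.* Put
$$U_S^i=\{\varphi\in U_S:\varphi(b_1)=\dots=\varphi(b_i)=0\},\qquad D_S^i=U_S^i\circ F.$$
The chain $D_S^0\supseteq\dots\supseteq D_S^t$ runs from $U_S\circ F$ to $0$, and loses at most one dimension at each step. So the families $W_i=\{S:D_S^{i-1}\ne D_S^i\}$ have the first property.

For the second, suppose $S\in W_i$, and choose $\varphi\in U_S^{i-1}$ with $\varphi(b_i)\ne0$. Multiply $\varphi\psi$ by one linear form in each remaining slot of $S'$, chosen not to vanish on that factor of $b_i$. The product $\Phi$ lies in $U_{S'}^{i-1}\setminus U_{S'}^i$, so $U_{S'}^{i-1}=U_{S'}^i+\mathbb C\Phi$. Also $\Phi\circ F=0$, since $\psi\circ F=0$. Hence $D_{S'}^{i-1}=D_{S'}^i$, and $S'\notin W_i$. $\square$

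A competing factorization may itself use permitted edges. We remove these first. Call a term *Boolean* if it is a multiple of $c^{\otimes k}$ for some $c\in Q$.

**Lemma 1.6.** *Suppose $A\subseteq Q$, and some factorization with $r\le m$ rows does not have exactly the terms $w_aa^{\otimes k}$. Let $F$ be the sum of its $t\ge 0$ non-Boolean terms. Then $F=\sum_{a\in X}\nu_aa^{\otimes k}$, where $X=P\sqcup N\subseteq Q$ is nonempty, every $\nu_a\neq0$, $P\subseteq A$, $\nu=w$ on $P$, and*
$$t\le|P|\le m,\qquad|N|+t\le m.\tag{2}$$
*In particular, $x=|X|$ satisfies $t\le x$ and $x+t\le2m$. If the factorization is symmetric, then also*
$$(k+1)x-y\log y\le\sum_{j=0}^kc_j\le\delta t.\tag{3}$$

*Proof.* Let $B\subseteq Q$ be the set of vectors occurring in Boolean terms, so $|B|\le r-t\le m-t$. Subtract the coefficients of these terms from $w$ to obtain a function $\nu$ on $A\cup B$. Let $X$ be its support, and put $P=A\setminus B$ and $N=X\cap B$. This gives the formula for $F$, and (2).

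If $X$ were empty, then $A\subseteq B$. This forces $t=0$ and $|B|=r=m$. The vanishing of $\nu$ would then say that the terms are exactly the $w_aa^{\otimes k}$. So $X$ is nonempty.

Now let the factorization be symmetric, and apply Lemma 1.5 to the non-Boolean terms. For $b_i=v^{\otimes k}$, polarize the form from Lemma 1.1 in any $\delta$ slots. The result $\psi$ has $\psi\circ F=0$ and $\psi(b_i)\ne0$. Hence $W_i$ contains both $[j]$ and $[j']$ only if $|j-j'|<\delta$. So it contains at most $\delta$ of the sets $\emptyset,[1],\dots,[k]$. Summing over $i$ gives the upper bound in (3). The lower bound is Lemma 1.4. $\square$

**Theorem 1.7.**

1. *Every level weighted hypergraph with $m<2^{k-1}$ edges is symmetrically identifiable. Some uniform hypergraph with $2^{k-1}$ edges and weights $\pm1$ is not.*
2. *Every weighted hypergraph with $m\le2^{k-2}-k$ edges is symmetrically identifiable.*

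*Proof.* The example is (A.1). For the two identifiability claims, use the level and the general setting respectively. For real $x\ge1$ put
$$g(x)=\frac{(k+1)x-y\log y}{\delta}.$$
The ratio $g(x)/x$ is decreasing. This is immediate for $y=x$. For $y=x+1$ it holds because $(x+1)\log(x+1)$ is strictly convex and vanishes at $x=0$.

We check that $g(m)>m$. In the level setting this says $\log m<k-1$. In the general setting the hypothesis forces $k\ge5$, and it suffices to take $m=2^{k-2}-k$. The required inequality is then
$$y\log(2^{k-2}/y)>k-2,\qquad y=2^{k-2}-k+1.$$
For $k=5$ and $k=6$ it reads $4>3$ and $11\log(16/11)>4$, both true. For $k\ge7$ put $u=y/2^{k-2}\ge26/32>\ln2$. Since $\log(1/u)\ge(1-u)/\ln2$, the left side is at least $u(k-1)/\ln2>k-1$.

Next, $x+g(x)$ is increasing on $[1,2m]$. Indeed its derivative is $1+(k+1-\log y-\log e)/\delta$, and $y\le2^k$ on this interval.

Suppose now that symmetric identifiability fails. Lemma 1.6 gives $x\ge1$ and $t\ge0$ with
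$$g(x)\le t\le x,\qquad x+t\le2m.$$
If $x\le m$, then $g(x)>x$. If $m<x\le2m$, then $x+t\ge m+g(m)>2m$. Both are contradictions. $\square$

## 2. Hypergraphs and identifiability

Co-occurrence tensors that come from counting have positive weights, and for these the range nearly doubles. The reason is that small flattening ranks prevent much more than half of the coefficients $\nu_a$ from being positive. All constants in $O(\cdot)$ are absolute. We use two facts about shadows of set families, proved in Appendix B.

**Lemma 2.1.** *Let $k$ be sufficiently large. Let $F=\sum_{a\in X}\nu_aa^{\otimes k}$, where $X=P\sqcup N\subseteq Q$ and $\nu_a>0$ on $P$. If $y\le2^{k+1}$ and $\sum_jc_j\le3x$, then*
$$|N|\ge\frac{x-1}{2}-O\!\left(\frac{x}{\sqrt k}\right).$$

*Proof.* Put $j=\lfloor k/2\rfloor$, and let $\gamma$ be the constant of Lemma B.1. The claim follows from three estimates.

*First, $|N|\ge H(j)-c_j$.* Real forms of degree $j$ give a real space of functions on $X$ of dimension $H(j)$. Those vanishing on $N$ form a subspace of dimension at least $H(j)-|N|$. Choose real forms $f_p$ representing a basis of this subspace, and pair them by (1) with the forms $f_q\cdot(z_1+\dots+z_n)^{k-2j}$. Only points of $P$ contribute, so the resulting matrix is positive definite. Its size is therefore at most $c_j$.

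*Second, $H(j)\ge(x-1)/2-O(x/\sqrt k)$.* Take $\Delta$ from Lemma 1.2. By Lemma B.2, at most $y/2$ members have size greater than $j+1$. Consider the members of size exactly $j+1$. Their shadows at depths $0\le s\le\sqrt k$ are disjoint subfamilies of $\Delta$, so by Lemma B.1 there are at most $y/(\gamma\sqrt k)$ such members. Thus $T_j\le y/2+y/(\gamma\sqrt k)$, and Lemma 1.2 gives the estimate.

*Third, $c_j=O(x/\sqrt k)$.* Let $F^\perp$ be the homogeneous ideal whose degree-$i$ part is the left kernel of (1) in degrees $(i,k-i)$ for $i\le k$, and everything for $i>k$. It has $c_i$ standard monomials of degree $i\le k$.

The ideal contains $z_p^2z_q-z_pz_q^2$. In the lexicographic order with $z_1>\dots>z_n$, the leading monomial is $z_p^2z_q$ when $p<q$. So in a standard monomial only the last variable can be repeated. Each standard monomial of degree $j$ is thus uniquely of the form
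$$z_q^\alpha\prod_{p\in G}z_p,\qquad G\subseteq[q-1],\quad\alpha\ge1,\quad|G|=j-\alpha.$$
Fix an integer $0\le s\le\sqrt k$, and split these monomials into two kinds.

* Those with $\alpha>\sqrt k$ map injectively to standard monomials of degree $j-s$, by division by $z_q^s$.
* Group those with $\alpha\le\sqrt k$ by the pair $(q,\alpha)$. In each group the sets $G$ have a common size at least $k/2-2\sqrt k$, and there are at most $c_j\le x\le2^{k+1}$ of them. By Lemma B.1, deleting $s$ elements of $G$ in all possible ways gives at least $\gamma$ times as many standard monomials of degree $j-s$. Different groups give different monomials.

One of the two kinds accounts for at least half of $c_j$, so $c_{j-s}\ge\gamma c_j/2$. Summing over $s$ gives $3x\ge\gamma\sqrt k\,c_j/2$. $\square$

**Theorem 2.2.** *There is an absolute constant $K$ such that a hypergraph with positive weights is symmetrically identifiable in each of these cases:*

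1. *it is level and $m\le(1-K/\sqrt k)\,2^k$;*
2. *it is arbitrary and $m\le(2^{-1/2}-K/\sqrt k)\,2^k$.*

*Some uniform hypergraph with positive integer weights and $2^k-\binom{k-1}{\lfloor k/2\rfloor}$ edges is not symmetrically identifiable.*

*Proof.* The example is built from (A.2). For the rest we may assume that $k$ is large, by increasing $K$. Suppose that $m<2^k$ and symmetric identifiability fails. Apply Lemma 1.6 in the appropriate setting.

We have $y\le2m+1<2^{k+1}$. Since $g(x)\le t\le x$, the computation in Theorem 1.7 gives $x>2^{k-2}-k\ge2^{k-3}$. Hence $x=2^{k+1-\kappa}$ with $0<\kappa<4$.

By (3), $\sum_jc_j\le3x$, so Lemma 2.1 applies. Also $y\log y-x\log x=O(k)$. That lemma and (3) therefore give, for some $\varepsilon=O(k^{-1/2})$,
$$|N|\ge\left(\tfrac12-\varepsilon\right)x,\qquad t\ge\left(\tfrac\kappa\delta-\varepsilon\right)x.$$
By (2), $t\le|P|=x-|N|$, so $\kappa\le\delta/2+O(\varepsilon)$. By (2) again,
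$$m\ge|N|+t\ge2^k\bigl(\Lambda(\kappa)-O(\varepsilon)\bigr),\qquad\Lambda(\kappa)=2^{-\kappa}\left(1+\frac{2\kappa}{\delta}\right).$$
The function $\Lambda$ is log-concave, so its minimum on $[0,\delta/2]$ is at an endpoint. The endpoint values are $1$ and $2^{1-\delta/2}\le1$. Since $\Lambda$ is Lipschitz on $[0,4]$, we conclude that
$$m\ge\bigl(2^{1-\delta/2}-O(k^{-1/2})\bigr)2^k.$$
Taking $\delta=2$ and $\delta=3$ proves the two cases. $\square$

We now let the matrices $M_1,\dots,M_k$ differ. A term can then look Boolean in all but one slot, so a single chain of flattenings no longer suffices. We average over all flattenings instead.

**Theorem 2.3.** *Every weighted hypergraph with $m\le2^{k-4\sqrt k}$ edges is identifiable. In particular, the tensor rank and the Waring rank of its co-occurrence tensor both equal $m$.*

*Proof.* Suppose not. Apply Lemma 1.6 in the general setting, and Lemma 1.5 to the non-Boolean terms $b_1,\dots,b_t$.

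For each $i$ there are $R\subseteq[k]$ with $2\le|R|\le3$ and $\psi\in U_R$ such that $\psi\circ F=0$ and $\psi(b_i)\ne0$. If two factors of $b_i$ are not proportional, take a suitable $2\times2$ minor in those two slots. It annihilates the symmetric tensor $F$. If all factors are proportional, polarize the cubic from Lemma 1.1.

For each $S$ disjoint from $R$, at least one of $S$ and $S\cup R$ is then missing from $W_i$. So a uniformly random $S\subseteq[k]$ lies in $W_i$ with probability at most $7/8$, and
$$\mathbb E\,c_{|S|}\le\tfrac78t\le\tfrac78x.\tag{4}$$

Take $\Delta$ from Lemma 1.2, and let $G\in\Delta$ be uniform and independent of $S$. Since $|S|$ and $k-|S|$ have the same distribution, Lemma 1.4 gives
$$\mathbb E\,c_{|S|}\ge x-2y\Pr\bigl(|G|-|S|\ge1\bigr).$$
Here $\rho=\log y\le\log(2m+1)\le k-4\sqrt k+2\le k$. Also $\mathbb Ee^{-\theta|S|}\le e^{-\theta k/2+\theta^2k/8}$. Markov's inequality and Lemma 1.3, with $\theta=4/\sqrt k$, give
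$$\Pr\bigl(|G|-|S|\ge1\bigr)\le\exp\left(-\frac{\theta(k+2-\rho)}2+\frac{\theta^2(k+\rho)}8\right)\le e^{-8+4}.$$
As $y\le2x$, we get $\mathbb E\,c_{|S|}\ge(1-4e^{-4})x>\frac78x$. This contradicts (4). $\square$

**Remark 1.** The standard uniqueness tests are Kruskal's criterion [Kruskal], its reshaped form [Chiantini et al.], and [Lovitz and Petrov, Theorem 11], which contains both. The Lovitz–Petrov results are used to recover weighted $0/1$ matrices in [Kivva et al.].

These tests cannot reach our range. Take the $2^d$ edges of Appendix A. Their $j$-th face-splitting power has rank $h(j)=\sum_{i\le j}\binom di$. The Lovitz–Petrov criterion requires a partition $k=k_1+k_2+\cdots$ with
$$2\cdot2^d\le1+\sum_p\bigl(h(k_p)-1\bigr).$$
List the parts in decreasing order, padding with zeros. Since $h(k_1)\le2^d$, the inequality forces
$$h(d-k_2-1)=2^d-h(k_2)\le k\,h(k_3).$$
Fix $\eta>0$ and suppose $k\le(3/2-\eta)d$. From $k_3\le k/3$ and $k_2+k_3\le2k/3$ we get $k_3\le(1/2-\eta/3)d$ and $d-k_2-1\ge k_3+2\eta d/3-1$. So $h(d-k_2-1)/h(k_3)$ is exponentially large in $d$, and the criterion fails for large $d$. It therefore cannot cover all hypergraphs, or all uniform ones, beyond $2^{(2/3+o(1))k}$ edges.

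**Remark 2.** If the competing matrix is required to be binary, the answer is classical. A nonzero weighting of $\{0,1\}^n$ whose moments of degree at most $k$ vanish has at least $2^{k+1}$ points in its support [Frankl and Pach]. This gives uniqueness among binary matrices for $m<2^k$. Binary competitors for $k=2$ are also studied, under an independence hypothesis, in [Kueng and Tropp]. For positively weighted level hypergraphs, Theorem 2.2 shows that allowing symmetric factorizations by arbitrary complex matrices costs only a $\Theta(k^{-1/2})$ fraction of the range $2^k$.

**Remark 3.** Any hypergraph becomes level when one new node is added to all of its edges. The new entries of the tensor are lower order co-occurrences, which already appear in $\mathcal C^k$, together with the total weight. So recording one extra number puts every hypergraph in the first two rows of the table.

**Remark 4.** Bischof also proposes the context tensor $\mathcal I^{\bullet(k-1)}_{(-1)}\times_1\mathcal R^T$. Let $k\ge3$, let $\mathcal I$ be level with $m<2^{k-2}$ rows, all distinct, and let $\mathcal R$ have no zero row. Then every expression $M^{\bullet(k-1)}_{(-1)}\times_1\mathcal R'^{\,T}$ of this tensor with at most $m$ rows has the same terms.

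To see this, contract the first slot with a linear form that vanishes on no nonzero row of $\mathcal R$ or $\mathcal R'$. Theorem 1.7 in order $k-1$ identifies the rows of $M$ with those of $\mathcal I$, up to order and scale. The tensors $a^{\otimes(k-1)}$ are independent, since a dependence would give a weighted sub-hypergraph a factorization with no rows. So the context vectors are determined too.

## Appendix A. Examples

All the examples live in one hypergraph. Take $d$ disjoint pairs of nodes, and let an edge choose one node from each pair. In terms of the injective linear map
$$\iota(\tau,\sigma)=\left(\frac{\tau+\sigma_p}2,\frac{\tau-\sigma_p}2\right)_{p=1}^d,\qquad(\tau,\sigma)\in\mathbb C\times\mathbb C^d,$$
the edges are $\iota(1,\sigma)$ for $\sigma\in\{\pm1\}^d$. We suppress $\iota$ and write $\pi(\sigma)=\sigma_1\cdots\sigma_d$. Sums over $\sigma$ run over $\{\pm1\}^d$. The basic fact is that the sum of $\pi(\sigma)$ times a monomial in $\sigma$ vanishes unless every variable has odd exponent in that monomial.

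**Signed weights.** Let $d=k-1$. An entry of $\sum_\sigma\pi(\sigma)(\tau,\sigma)^{\otimes k}$ can be nonzero only if it uses each $\sigma_p$ once and $\tau$ once. The sum is therefore linear in $\tau$, and
$$\sum_\sigma\pi(\sigma)(1,\sigma)^{\otimes k}=\frac12\sum_\sigma\pi(\sigma)(2,\sigma)^{\otimes k}.\tag{A.1}$$
These are two different symmetric factorizations with $2^{k-1}$ rows.

**Unit weights.** Let $d=k+1$. Then $\sum_\sigma\pi(\sigma)(1,\sigma)^{\otimes k}=0$. So the edges with $\pi=1$ and the edges with $\pi=-1$ are two unweighted uniform hypergraphs, each with $2^k$ edges, having the same tensor. The leading term in Theorem 2.2(1) is thus sharp even without repeated edges.

**Positive weights.** Let $d=k$ and $\tau_\sigma=2(\sigma_1+\dots+\sigma_k)$, which is never $\pm1$. We claim that
$$\sum_\sigma\frac{\pi(\sigma)}{1-\tau_\sigma}(1,\sigma)^{\otimes k}=\sum_\sigma\frac{\pi(\sigma)}{1-\tau_\sigma^2}(\tau_\sigma,\sigma)^{\otimes k}.\tag{A.2}$$
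Let $f(\tau,\sigma)$ be a monomial of degree $k$. Its second divided difference in $\tau$ at the nodes $1,-1,\tau_\sigma$ is
$$\frac{f(1,\sigma)}{2(1-\tau_\sigma)}+\frac{f(-1,\sigma)}{2(1+\tau_\sigma)}-\frac{f(\tau_\sigma,\sigma)}{1-\tau_\sigma^2}.$$
The second divided difference of $\tau^\alpha$ is a polynomial of degree $\alpha-2$ in the nodes, and is zero for $\alpha<2$. So the displayed expression is a polynomial in $\sigma$ of degree at most $k-2$, and its sum against $\pi(\sigma)$ vanishes. The substitution $\sigma\mapsto-\sigma$ shows that the first two fractions contribute equally to that sum. This proves (A.2).

On the right of (A.2) the terms for $\sigma$ and $-\sigma$ coincide, leaving $2^{k-1}$ terms. On the left, the signs of the coefficients add up to
$$2\sum_{\tau_\sigma\le0}\pi(\sigma)=\pm2\sum_{i\le k/2}(-1)^i\binom ki=\pm2\beta,\qquad\beta=\binom{k-1}{\lfloor k/2\rfloor}\le2^{k-2}.$$
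After negating (A.2) if necessary, its left side has positive coefficients on a set $P$ of $2^{k-1}+\beta$ edges, and negative coefficients on a set $N$ of $2^{k-1}-\beta$ edges.

Form a hypergraph from $P$, with these coefficients as weights, and from any $2^{k-1}-2\beta$ edges of $N$, with weight one. It has $2^k-\beta$ edges. By (A.2), its tensor is also a sum of $2^{k-1}+|N|=2^k-\beta$ symmetric terms, none of which is a multiple of $a^{\otimes k}$ with $a\in P$. Clearing denominators makes the weights positive integers.

## Appendix B. Shadows of small families

The *shadow at depth $s$* of a family of $i$-sets consists of the $(i-s)$-sets contained in some member. We use the Kruskal–Katona theorem in the form given in [Lovász, Problem 13.31]: *if a family of $i$-sets has $\binom\xi i$ members, where $\xi\ge i$ is real, then its shadow at depth $s\le i$ has at least $\binom\xi{i-s}$ members.*

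**Lemma B.1.** *There is an absolute $\gamma\in(0,1)$ such that the following holds for large $k$. Let $\mathcal F$ be a family of at most $2^{k+1}$ sets, all of size $i\ge k/2-2\sqrt k$. Then its shadow at each depth $s\le\sqrt k$ has at least $\gamma|\mathcal F|$ members.*

*Proof.* We may assume $|\mathcal F|=\binom\xi i\ge1$. Put $d=\lfloor6\sqrt k\rfloor$. Since $1.9^6>2^5$, for large $k$ we have
$$\binom{2i+d}i=\binom{2i}i\prod_{p=1}^d\frac{2i+p}{i+p}\ge\frac{2^{k-4\sqrt k}}{k+1}\,1.9^{\,d}>2^{k+1}.$$
Hence $\xi<2i+6\sqrt k$. The ratio of the size of the shadow to $|\mathcal F|$ is then at least
$$\prod_{p=0}^{s-1}\frac{i-p}{\xi-i+p+1}\ge\left(\frac{i-\sqrt k}{i+7\sqrt k}\right)^{\sqrt k}\ge\left(1-\frac{16}{\sqrt k}\right)^{\sqrt k}\ge e^{-17}$$
for large $k$. $\square$

**Lemma B.2.** *In a down-set $\Delta$ with $|\Delta|\le2^{k+1}$, at most half of the members have size greater than $k/2+1$.*

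*Proof.* Let $f_i$ count the members of size $i$. Suppose $i>k/2+1$ and $f_i=\binom\xi i\ge1$. Then $i\le k+1$, because $2^i\le|\Delta|$. Also $\xi<k+2$, since otherwise
$$|\Delta|\ge\sum_{p\le i}\binom{k+2}p>2^{k+1}.$$
Put $i'=k+2-i$, so that $1\le i'<k/2+1$. Then
$$\frac{f_i}{f_{i'}}\le\frac{\binom\xi i}{\binom\xi{i'}}=\prod_{p=i'}^{i-1}\frac{\xi-p}{p+1}\le\frac{\binom{k+2}i}{\binom{k+2}{i'}}=1.$$
Summing $f_i\le f_{k+2-i}$ over these $i$ proves the lemma. $\square$
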